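\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Err}{\mathcal{E}}

\title{Synthetic Environments in Zero-Shot Learning:\\ How Large Must They Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Environment balancing seeks representations that withstand a shift in an unknown class
attribute by comparing performance across $n$ random subsets of $k$ classes. We study the
limits of this approach for attributes of small prevalence $\rho$, at fixed accuracy,
assuming that classes are sampled independently and that a representation is judged only
through the distances it produces. We construct two representations whose worst-case AUCs
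are near $1$ and near $0$, yet whose environments have exactly the same distribution for
all $k\lesssim\rho^{-1/3}$. For larger $k$, telling such representations apart can require
$\exp(\Omega(\min\{\rho^{-1/3},(k\rho)^{-1/2}\}))$ sampled classes. For objectives made of
means and variances of environment scores, we determine the required size up to
logarithmic factors. Each of them fails for $k\lesssim\rho^{-1/2}$, even with infinitely
many environments, whereas for $k\gtrsim\rho^{-1/2}\log^2(1/\rho)$ the mean of one explicit
score determines the worst-case AUC of every representation to the given accuracy. When $n$
is quasi-polynomial in $1/\rho$, the required size for arbitrary rules is $1/\rho$, again
up to logarithmic factors.
\end{abstract}

\section{Introduction}

A verification system decides whether two data points belong to the same class, and it is
deployed on classes that were absent from training. Its accuracy can collapse when a kind
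of class that was rare in training becomes common. The attribute that defines this kind is
typically not recorded, so the affected classes cannot simply be given more weight.

Slavutsky and Benjamini \cite{sb} proposed a remedy that needs no attribute labels. They
draw many small random subsets of classes, called \emph{synthetic environments}, and
penalize the variation in performance between them. They choose the number of environments
so that some environment is likely to contain two minority classes. For a minority of
prevalence $\rho$ and environments of $k\ll1/\rho$ classes, this gives $n$ of order
$(k\rho)^{-2}$. Their experiments use $k=2$, and their algorithm leaves both the
per-environment score and its aggregation free. This raises the question of how much a
better score, a better aggregation, or more environments could achieve.

We show that more environments are a poor substitute for larger ones. Verification errors
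belong to \emph{pairs} of classes. They are dangerous when they concentrate inside one
subpopulation, and small environments can detect the errors without detecting this
concentration.

We first introduce a parametric model in which the concentration can be hidden
(\S\ref{sec:model}). We use it to prove two lower bounds (\S\ref{sec:lower}). One holds for
all rules based on non-adaptively chosen distances, and a stronger one holds for
mean--variance objectives. We then construct a score that matches the second bound up to
logarithmic factors, for every population and representation (\S\ref{sec:score}). For
arbitrary rules with \emph{unlimited} $n$ we do not determine the exact exponent of the
required size. It lies between $1/3$ and $1/2$, and it equals $1/3$ for the robust and
fragile instances of our model.

\subsection{Problem Setup}\label{sec:setup}

A \emph{population} consists of a non-atomic distribution $P$ on classes and a distribution
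of data points for each class. A representation $g$ induces distances $d_g$ between data
points. For a class distribution $Q$, draw $c,c',c''\sim Q$ independently, and then draw
independent data points $z,z'$ from $c$, $u$ from $c'$, and $u'$ from $c''$. Define
\begin{equation}
\AUC_Q(g)=\Pr\big(d_g(z,z')<d_g(u,u')\big),\qquad
\AUC^\rho(g)=\inf_{Q\le P/\rho}\AUC_Q(g).
\end{equation}
If every value of an attribute has prevalence at least $\rho$, then every shift of that
attribute satisfies $Q\le P/\rho$.

Fix $\varepsilon\in(0,1/5]$. We call $g$ \emph{robust} if $\AUC^\rho(g)\ge1-\varepsilon$.
We call it \emph{fragile} if $\AUC_{P(\cdot\mid A)}(g)\le\varepsilon$ for some set $A$ of
classes with $P(A)=\rho$. Throughout, $\kappa>0$, $C$ and all implicit constants depend
only on $\varepsilon$, and $\rho$ is sufficiently small in terms of $\varepsilon$. We write
$\Lambda=\log(1/\rho)$.

An \emph{environment} of size $k$ consists of $k$ independent classes from $P$, with a
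fixed number of independent data points from each. We observe all distances between these
points, and which points share a class. A \emph{score} is a measurable function of this
observation.

More generally, a \emph{design} is a graph on $K$ independently sampled classes, chosen
without looking at the data. We observe the distances within each class and between
adjacent classes. Thus $n$ environments of size $k$ form a design of $n$ disjoint cliques,
with $K=nk$. Designs also describe overlapping environments and subsampled pairs. Our lower
bounds allow any number of data points per class.

\section{Background on Small Samples and Rare Subpopulations}

We describe the three lines of work closest to ours.

\paragraph{Environment balancing} methods such as risk extrapolation \cite{rex} add a
variance penalty to the mean loss. Applied to random environments $S$, as in \cite{sb}, the
population objective is
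\begin{equation}\label{eq:mv}
\E\,\ell(S)+\lambda\operatorname{Var}f(S),
\end{equation}
where $\ell$ is a loss and $f$ is the loss or the AUC of the environment. Worst-case risks
that are linear in $Q$ can be approximated by solving the worst-case problem within each
mini-batch, and Levy et al.\ \cite{levy} analyze the batch size this requires. The AUC is
not linear in $Q$. Movahhedrad et al.\ \cite{mix} use this to show that comparing two
scores over all mixtures of known groups is coNP-hard. Our lower bounds concern information
rather than computation.

\paragraph{Graph property testing} asks, among other things, how many sampled vertices
reveal a clique on a $\rho$ fraction of a graph \cite{ggr}. For a constant gap in density,
\emph{one} induced subgraph must have $\widetilde\Theta(1/\rho)$ vertices \cite{fls,bs},
and Seth \cite{seth} gives a tolerant version. The lower bound counts vertices, so it does
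not exclude replacing one large sample by polynomially many small ones. We exclude this for
sets of density close to one. Our upper bound adapts the idea of Goldreich, Goldwasser and
Ron \cite{ggr} of rebuilding a near-optimal set in rounds, each guided by a small sample.

\paragraph{Moment matching} with Chebyshev polynomials is a standard source of upper and
lower bounds \cite{kv,wy}. For populations of coins, it yields a trade-off between the
number of coins and the number of tosses per coin \cite{tkv,vkvk}. Dharmawan and Chin
\cite{dc} use moment matching to describe rank-two block models that share all small
subgraph densities. Our task requires more than distinct models with equal densities: one
model must contain a nearly complete set of mass $\rho$, every such set in the other must
be nearly empty, and the densities must agree up to an order polynomial in $1/\rho$. To
pass from matched densities to total variation we use the tree-graph bound of Penrose
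\cite{penrose,ss}.

\section{Parametric Model of Confusable Classes}\label{sec:model}

Let $h=\lceil4/\varepsilon\rceil\ge20$ and $\gamma=1/(4h)$. The model has $N$
\emph{blocks}, each divided into $h$ \emph{parts}. Its parameter is an array
$a=(a_{ij})_{i\le N,\,j\le h}$ of nonnegative numbers with sum at most $1$.

A class has \emph{type} $(i,j)$ with probability $a_{ij}$, and has the background type $0$
otherwise. Independently, it has a \emph{name} $\sigma$, uniform on $\{\pm p^{-1/2}\}^p$
with $p=\lceil8\log(h/\rho)\rceil$. It also has a uniform serial number in $[0,1]$, whose
only role is to make $P$ non-atomic. A data point consists of its class and a uniform index
$l\in\{1,\dots,h\}$.

Choose a unit vector $e_{t,l}$ for each type $t$ and index $l$. Two distinct vectors have
inner product $1/h$ if their types are different parts of the same block, and are
orthogonal otherwise. Such vectors exist: writing $U$ for the $h\times h$ all-ones matrix,
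the Gram matrix of a block is $I+h^{-1}(U-I)\otimes U$, with eigenvalues $0$, $1$ and $h$.
Define
\begin{equation}
g_a(z)=\big(\sqrt\gamma\,\sigma,\ \sqrt{1-\gamma}\,e_{t,l}\big),\qquad
d_{g_a}(z,z')=\tfrac12\big(1-\langle g_a(z),g_a(z')\rangle\big).
\end{equation}
This is the cosine distance used in \cite{sb}, on a sphere of dimension $O(N+\Lambda)$.

Two classes \emph{conflict} if they lie in different parts of the same block. The
representation confuses conflicting classes. We call a block \emph{balanced} if each of its
parts has mass $\rho/h$. We call it \emph{lopsided} if its parts other than a largest one
have total mass at most $\rho/h$.

\begin{lemma}\label{lem:model}
If all blocks are lopsided, then $g_a$ is robust. If some block is balanced, then $g_a$ is
fragile.
\end{lemma}

The comparisons behind this lemma hold with distance margin $\gamma/4$, independently of
$\rho$. The examples therefore do not rely on near-ties. The next lemma places both kinds
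of block on one curve, along which everything observable is a polynomial of low degree.

\begin{lemma}\label{lem:curve}
Let $\tau_0=(2h^2)^{h-1}$. For $\tau\in\{0\}\cup[\tau_0,\infty)$, the polynomial
\begin{equation}\label{eq:pencil}
(x-1)^h-\tau\prod_{j=1}^{h-1}\big(x-j/h^2\big)
\end{equation}
has $h$ positive roots, counted with multiplicity. Let $a(\tau)$ be the block whose part
masses are $\rho/h$ times these roots. Then $a(\tau)$ has mass $\rho(1+\tau/h)$, the block
$a(0)$ is balanced, and $a(\tau)$ is lopsided for $\tau\ge\tau_0$. Moreover, a polynomial
of degree at most $D$ in the entries of $a(\tau_1),\dots,a(\tau_N)$ that is symmetric
within each block equals a polynomial of degree at most $D$ in $\tau_1,\dots,\tau_N$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:model}. Two representations from the model can
always be placed on one population. We take the product of their populations and let each
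representation read its own coordinate. This preserves robustness and fragility, because
the marginals of any $Q\le P/\rho$ obey the same bound. It also makes the distances under
the two representations independent.

\section{Lower Bounds}\label{sec:lower}

\subsection{Arbitrary Scores and Aggregation}

Our first result covers every rule that depends on a representation only through the
observed distances. The proofs for this section are in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:any}
Each of the following holds for some fragile $g_0$ and robust $g_1$ from the parametric
model, defined on one population and of dimension $O(\rho^{-1/3})$.
\begin{enumerate}
\item[(a)] For all $k\le\kappa\rho^{-1/3}$, an environment of size $k$ has exactly the same
distribution under $g_0$ and under $g_1$.
\item[(b)] Let $\Delta\ge1$ be given before the pair is chosen. For every design with $K$
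classes and maximum degree at most $\Delta$, the total variation distance between the
observations under $g_0$ and under $g_1$ is at most
\begin{equation}
\delta=8K\exp\Big(-\kappa\min\big\{\rho^{-1/3},(\Delta\rho)^{-1/2}\big\}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Suppose that a rule sees the distances under both candidates on the same data, in random
order, and must pick the robust one. The two orders give distributions within $2\delta$ of
each other, so the rule succeeds with probability at most $1/2+\delta$. In case (a) it
succeeds with probability exactly $1/2$, however many environments it sees.

The hierarchical sampling of \cite{sb} does not use all pairs in an environment. Each class
is given $r$ negative pairs, whose partners are drawn uniformly from the other classes. For
this scheme, increasing $k$ alone does not remove the obstacle.

\begin{corollary}\label{cor:hier}
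For every $r\ge1$ there are a fragile $g_0$ and a robust $g_1$ such that, for all $n$ and
$k\ge2$, any rule using the distances from hierarchical sampling picks $g_1$ with
probability at most
\[
\tfrac12+9nk\exp\Big(-\kappa\min\big\{\rho^{-1/3},(r\rho)^{-1/2}\big\}\Big).
\]
\end{corollary}

Other choices of balanced and lopsided blocks cannot improve the exponent in
Theorem \ref{thm:any}(a).

\begin{proposition}\label{prop:sharp}
Suppose that all blocks of $a$ are lopsided and that $a'$ has a balanced block. If
$k\ge C\Lambda\rho^{-1/3}$, then environments of size $k$ have different distributions
under $g_a$ and $g_{a'}$.
\end{proposition}

\subsection{Mean--Variance Objectives}

The objective \eqref{eq:mv} equals
$\E\big[\ell(S_1)+\frac\lambda2(f(S_1)-f(S_2))^2\big]$ for independent environments $S_1$
and $S_2$. It is therefore the mean of a single score on $2k$ classes. Likewise, a
polynomial of degree $q$ in the means of several scores is the mean of one score on $qk$
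classes. So it suffices to study objectives of the form $\E_gf$, where $f$ is a bounded
score, rescaled to $[0,1]$. Smaller values are preferred.

\begin{theorem}\label{thm:mean}
For every $k$ and every score $f\in[0,1]$ on environments of size $k$, there are a fragile
$g_0$ and a robust $g_1$ from the parametric model, defined on one population, such that
\[
\E_{g_0}f-\E_{g_1}f\le
\begin{cases}
0&\text{if }k\le\kappa\rho^{-1/2},\\
3\exp\big(-\kappa/(k\rho)\big)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Thus, for $k\le\kappa\rho^{-1/2}/2$, every objective \eqref{eq:mv} with bounded $\ell$ and
$f$ rates some fragile representation at least as well as some robust one. The examples are
of the kind covered by Proposition \ref{prop:sharp}. Once $k\ge C\Lambda\rho^{-1/3}$, the
distribution of an environment identifies which of them are robust, but no single
mean--variance objective ranks them all correctly.

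\section{A Score That Attains the Square-Root Threshold}\label{sec:score}

We now show that Theorem \ref{thm:mean} is tight up to logarithmic factors. This section
makes no assumption on the population or the representation.

\subsection{Anchors and Polynomial Normalization}

Let $x=(c,z_1,\dots,z_{2t})$ be a class together with its data points, and let $\mu$ be its
distribution. Let $H(x,x',x'')$ be the average, over the six orders of its arguments, of
the observable error rate
\begin{equation}\label{eq:H}
H_1(x,x',x'')=\frac1t\sum_{j=1}^t
\mathbf 1\big[d_g(z_{2j-1},z_{2j})\ge d_g(z'_j,z''_j)\big].
\end{equation}
For a weight function $q$, write $\Err(q)=\E_{\mu^3}[H(x,x',x'')\,q(x)q(x')q(x'')]$.

Algorithm \ref{alg} rests on two ideas. First, a few random \emph{anchor} classes define a
soft subpopulation $\psi$, which is nearly the worst one with probability
$\exp(-O(\Lambda^2))$. Second, $\psi$ can be normalized by a polynomial
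$\nu(m)\le1/\max\{m,\rho\}$ in its mass $m$. Near-equality at $m=\rho$ requires degree only
$O(\rho^{-1/2})$, because $\rho$ is close to an endpoint of $[0,1]$. A high moment then
brings out the worst subpopulation. The polynomial $\nu$ and all parameters are specified
in Appendix \ref{app:score}.

\begin{algorithm}[ht]
\caption{Environment Score for the Worst-Case AUC}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} one environment; parameters $\eta,L,s,J$, a grid $\Theta$ and a
polynomial $\nu$.
\STATE Use $2sL$ of the classes as anchors $y_{lj},y'_{lj}$, for $l\le L$ and $j\le s$.
\STATE Set $\widehat W_l(x)=\frac1s\sum_jH(x,y_{lj},y'_{lj})$.
\FOR{each $\theta\in\Theta^L$}
\STATE Set $\psi_l=\min\{1,\max\{0,(\widehat W_l-\theta_l)/\eta\}\}$ and
$\psi=\frac1L\sum_l\psi_l$.
\STATE From each of $J$ disjoint groups of the other classes, form an unbiased estimate of
$Y=\Err(\psi)\,\nu(\E_\mu\psi)^3$.
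\STATE Let $f_\theta$ be the product of these $J$ estimates.
\ENDFOR
\STATE \textbf{Return:} the average $f$ of $f_\theta$ over $\theta\in\Theta^L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\ge C\Lambda^2\rho^{-1/2}$, with at least $C\Lambda$ data points per class. There are
a score $f$ and an integer $J\le C\Lambda^2$, depending only on $\varepsilon$, $\rho$ and
$k$, such that for every population and representation,
\[
\E_gf\ge0,\qquad
\big|1-(\E_gf)^{1/J}-\AUC^\rho(g)\big|\le\frac\varepsilon2,\qquad
|f|\le\exp\Big(C\Lambda^3+\frac{C\Lambda^4}{k\rho}\Big).
\]
Consequently, $n=\exp\big(O(\Lambda^3+\Lambda^4/(k\rho))\big)$ environments suffice to
estimate $\AUC^\rho(g)$ within $\varepsilon$, with probability at least $0.9$.
\end{theorem}

\subsection{Which Environment Size Is Required?}

A minimizer of $\E_gf$ over any family of representations has worst-case AUC within
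$\varepsilon$ of the best in that family. Moreover, $\E_gf\le0.3^J$ for robust $g$, and
$\E_gf\ge0.7^J$ for fragile $g$. After rescaling $f$ to $[0,1]$, the two cases are
separated by at least $\exp(-O(\Lambda^3+\Lambda^4/(k\rho)))$. Hence both the threshold and
the exponent $1/(k\rho)$ in Theorem \ref{thm:mean} are optimal up to powers of $\Lambda$.

Now suppose that at most $\exp(\Lambda^\alpha)$ classes are sampled, for a fixed
$\alpha>4$. By Theorem \ref{thm:any}(b), success with probability $2/3$ requires
$k=\Omega(\rho^{-1}\Lambda^{-2\alpha})$. By Theorem \ref{thm:upper},
$k=\lceil1/\rho\rceil$ suffices. Table \ref{tab} collects these conclusions.

\begin{table}[ht]
\centering
\caption{Environment size for separating robust from fragile representations, up to powers
of $\log(1/\rho)$.}\label{tab}
\smallskip
\begin{tabular}{lllcc}
\toprule
Rule & Environments & Representations & Necessary & Sufficient\\
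\midrule
Arbitrary & Quasi-polynomial & All & $\rho^{-1}$ & $\rho^{-1}$\\
Mean--variance & Unlimited & All & $\rho^{-1/2}$ & $\rho^{-1/2}$\\
Arbitrary & Unlimited & As in Lemma \ref{lem:model} & $\rho^{-1/3}$ & $\rho^{-1/3}$\\
Arbitrary & Unlimited & All & $\rho^{-1/3}$ & $\rho^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Observing a pair of minority classes takes polynomially many small environments. Deciding
whether a representation is safe for every minority can take exponentially many, and for
very small environments no number is enough. In the worst case, no change of score or
penalty avoids this.

Our results do not contradict the empirical gains reported in \cite{sb}. They are
asymptotic in $\rho$, and the constant $\kappa$ is very small. The lower bounds also leave
open methods that choose comparisons adaptively, such as hard-negative mining, and methods
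that use information other than distances. The score in Algorithm \ref{alg} establishes
tightness, but its range is too large for use in training.

The main remaining question is the last row of Table \ref{tab}. Proposition
\ref{prop:sharp} uses the fact that blocks are disjoint, so that few of them can be large.
We do not know whether overlapping groups of confusable classes can hide a fragile
subpopulation exactly for $k$ up to $\rho^{-1/2}$.

\begin{thebibliography}{99}
\bibitem{sb} Y.~Slavutsky and Y.~Benjamini. Class distribution shifts in zero-shot
learning: Learning robust representations. \emph{NeurIPS}, 2024. arXiv:2311.18575.
\bibitem{rex} D.~Krueger et al. Out-of-distribution generalization via risk extrapolation
(REx). \emph{ICML}, 2021.
\bibitem{levy} D.~Levy, Y.~Carmon, J.~C.~Duchi and A.~Sidford. Large-scale methods for
distributionally robust optimization. \emph{NeurIPS}, 2020.
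\bibitem{mix} M.~Movahhedrad, H.~Hasani Balyani and S.~P.~Mousavi Davoudi. When does an
AUROC comparison survive a change in population mix? arXiv:2611.19762, 2026.
\bibitem{ggr} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection
to learning and approximation. \emph{Journal of the ACM}, 1998.
\bibitem{fls} U.~Feige, M.~Langberg and G.~Schechtman. Graphs with tiny vector chromatic
numbers and huge chromatic numbers. \emph{SIAM Journal on Computing}, 2004.
\bibitem{bs} E.~Blais and C.~Seth. Testing graph properties with the container method.
\emph{FOCS}, 2023.
\bibitem{seth} C.~Seth. A tolerant independent set tester. arXiv:2503.21441, 2025.
\bibitem{kv} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Annals of
Statistics}, 2017.
\bibitem{wy} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal
estimation of the unseen. \emph{Annals of Statistics}, 2019.
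\bibitem{tkv} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters.
\emph{NeurIPS}, 2017.
\bibitem{vkvk} R.~K.~Vinayak, W.~Kong, G.~Valiant and S.~Kakade. Maximum likelihood
estimation for learning populations of parameters. \emph{ICML}, 2019.
\bibitem{dc} S.~H.~Dharmawan and P.~Chin. Bounded-order non-identifiability in latent
structure block models: The fiber in closed form. arXiv:2611.23547, 2026.
\bibitem{penrose} O.~Penrose. Convergence of fugacity expansions for classical systems. In
\emph{Statistical Mechanics: Foundations and Applications}. Benjamin, 1967.
\bibitem{ss} A.~D.~Scott and A.~D.~Sokal. The repulsive lattice gas, the independent-set
polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics}, 2005.
\bibitem{be} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.
\end{thebibliography}

\appendix

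\section{Analysis of the Parametric Model}\label{app:model}

\subsection{Robust and Fragile Parameters (Proof of Lemma \ref{lem:model})}

\begin{proof}
Two points of one class have inner product $\gamma$ if their indices differ, and $1$
otherwise. Points of two distinct classes have inner product
\begin{equation}\label{eq:inner}
\gamma\langle\sigma,\sigma'\rangle+(1-\gamma)\cdot
\begin{cases}
4\gamma&\text{if the classes conflict},\\
1&\text{if both their types and their indices agree},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The three cases give values in the disjoint intervals $[2\gamma,5\gamma]$,
$[1-2\gamma,1]$ and $[-\gamma,\gamma]$, respectively.

Suppose that all blocks are lopsided, and let $Q\le P/\rho$. The parts of a block other
than its largest have total $Q$-mass at most $1/h$. Every conflict involves one of these
parts, so two draws from $Q$ conflict with probability at most
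$2\sum_ih^{-1}Q(\text{block }i)\le2/h$. For each fixed $\sigma$, Hoeffding's inequality
gives $P(\langle\sigma,\sigma'\rangle>1/2)\le e^{-p/8}\le\rho/h$, so this event has
$Q$-probability at most $1/h$. The indices of a negative pair agree with probability $1/h$.
Outside these three events, the negative pair has inner product at most $\gamma/2$, while
the positive pair has inner product at least $\gamma$. Hence
$\AUC_Q(g_a)\ge1-4/h\ge1-\varepsilon$.

Now let $Q$ be $P$ conditioned on a balanced block, which has mass $\rho$. With probability
at least $1-2/h$, the negative pair conflicts and the positive pair has distinct indices.
Their inner products are then at least $2\gamma$ and exactly $\gamma$, respectively. Hence
$\AUC_Q(g_a)\le2/h\le\varepsilon$.
\end{proof}

\subsection{The Curve of Blocks (Proof of Lemma \ref{lem:curve})}

\begin{proof}
The roots of \eqref{eq:pencil} sum to $h+\tau$, and for $\tau=0$ they all equal $1$. Let
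$\tau\ge\tau_0$, and consider the points $x_j=(j+\frac12)/h^2\in(0,1/h)$ for $0\le j<h$. At
these points the product in \eqref{eq:pencil} alternates in sign and has absolute value at
least $1/\tau_0$, whereas $|x_j-1|^h<1$. So \eqref{eq:pencil} also alternates in sign, and
has $h-1$ roots in $(0,1/h)$. The remaining root is real and exceeds $h+\tau-1$. The $h-1$
small parts of $a(\tau)$ thus have total mass at most $\rho/h$.

A polynomial of degree at most $D$ that is symmetric within each block is a polynomial of
degree at most $D$ in the elementary symmetric functions of the blocks. Up to constant
factors these are the coefficients of \eqref{eq:pencil}, which are affine in $\tau$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Indistinguishable Representations (Proof of Theorem \ref{thm:any})}

\begin{proof}
\emph{The two arrays.} Let $N\ge2$, put $B=\tau_0\rho N^2$, and assume $NB\le1$. For
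$\omega\in\{0,1\}$, let $a^\omega$ have the blocks $a(\tau_i^\omega)$, where
\[
\tau_i^\omega=\tau_0N^2\sin^2\frac{\pi(i+\omega/2)}{N},\qquad i=1,\dots,N.
\]
We have $\tau_N^0=0$. All other values are at least $\tau_0$, since
$\sin(\pi/(2N))\ge1/N$. Each block has mass at most $\rho(1+\tau_0N^2/h)\le B$, so both
arrays are valid. By Lemmas \ref{lem:model} and \ref{lem:curve}, $g_0=g_{a^0}$ is fragile
and $g_1=g_{a^1}$ is robust.

The function $\sin^{2j}(\pi x/N)$ is a trigonometric polynomial of degree $j$ in
$2\pi x/N$. For $j<N$, its sum over $N$ points at unit spacing does not depend on their
offset. Thus $\sum_i(\tau_i^0)^j=\sum_i(\tau_i^1)^j$ for $j<N$. Writing $a_i^\omega$ for
the $i$th block, Lemma \ref{lem:curve} gives
\begin{equation}\label{eq:match}
\sum_i\Psi(a_i^0)=\sum_i\Psi(a_i^1)
\quad\text{for every symmetric polynomial $\Psi$ of degree less than $N$.}
\end{equation}

\emph{A simpler observation.} Fix a design $G$. Give each vertex $v$ a mark $o_v$ that
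records whether its class has background type. Give each edge $e$ a symbol $o_e$. The
symbol is ``$=$'' if the endpoints lie in the same part of a block, ``$\ne$'' if they
conflict, and ``$\circ$'' otherwise. By \eqref{eq:inner}, the observed distances are a
fixed function of the marks, symbols, names and indices. The names and indices are
independent of the types, and their distribution does not depend on $a$. It therefore
suffices to compare the distributions $\mathcal L^\omega_G$ of the marks and symbols.

\emph{Expansion over connected sets.} Write $[o]$ for the point mass at $o$, and
$\|\cdot\|$ for the $\ell^1$ norm of a signed measure. Put $\phi_e=[o_e]-[\circ]$. Then
\[
\mathcal L_G^\omega
=\E\Big[\bigotimes_v[o_v]\otimes\bigotimes_e\big([\circ]+\phi_e\big)\Big].
\]
Expand the product over edges, and group the terms by the vertex sets of the connected
components formed by the edges that carry $\phi_e$. Classes are independent, so
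\begin{equation}\label{eq:expand}
\mathcal L_G^\omega=\sum_{\pi}\ \bigotimes_{V\in\pi}\Gamma_V^\omega,
\qquad
\Gamma_V^\omega=\E\Big[\bigotimes_{v\in V}[o_v]\otimes
\sum_F\ \bigotimes_{e\in F}\phi_e\otimes\bigotimes_{e\in G[V]\setminus F}[\circ]\Big].
\end{equation}
Here $\pi$ ranges over the partitions of the vertices, edges between different sets of
$\pi$ carry $[\circ]$, and $F$ ranges over the edge sets of connected spanning subgraphs of
$G[V]$.

For $|V|=1$, the measure $\Gamma_V^\omega$ depends only on the total mass of $a^\omega$.
For $|V|\ge2$, the integrand vanishes unless all classes in $V$ lie in one block, and it
then depends only on which of them share a part. Hence
$\Gamma_V^\omega=\sum_i\Psi_V(a_i^\omega)$, where $\Psi_V$ is a measure-valued symmetric
polynomial of degree at most $|V|$. By \eqref{eq:match},
\begin{equation}\label{eq:small}
\Gamma_V^0=\Gamma_V^1\qquad\text{whenever }|V|<N.
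\end{equation}
Part (a) follows from \eqref{eq:expand} and \eqref{eq:small}, with
$N=\lfloor(\tau_0\rho)^{-1/3}\rfloor$.

\emph{Large connected sets.} Order the edges of $G[V]$, and group the sets $F$ by their
minimum spanning tree $T$. Let $E_T$ consist of the edges outside $T$ that come after every
edge of the $T$-path between their endpoints. Then $F$ has minimum spanning tree $T$
exactly when $T\subseteq F\subseteq T\cup E_T$. Summing over these $F$ leaves the factor
$\phi_e$ on $T$, the factor $[\circ]+\phi_e=[o_e]$ on $E_T$, and $[\circ]$ elsewhere. This
product has norm at most $2^{|V|-1}$. It vanishes unless all classes in $V$ lie in one
block, which has probability at most $B^{|V|-1}$. Thus
\[
\|\Gamma_V^\omega\|\le(2B)^{|V|-1}\cdot\#\{\text{spanning trees of }G[V]\}.
\]
The graph $G$ has at most $K(4\Delta)^{j-1}$ subtrees with $j$ vertices: choose a root, one
of at most $4^{j-1}$ rooted plane trees, and a neighbor for each further vertex. If
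$8\Delta B\le e^{-5}$, then \eqref{eq:small} gives
\[
S:=\sum_V\|\Gamma_V^0-\Gamma_V^1\|\le2K\sum_{j\ge N}(8\Delta B)^{j-1}
\le4Ke^{-5(N-1)}\le Ke^{-N}.
\]

\emph{Total variation.} Substitute $\Gamma_V^0=\Gamma_V^1+(\Gamma_V^0-\Gamma_V^1)$ in
\eqref{eq:expand}. Fix the family of disjoint sets that carry a difference. By
\eqref{eq:expand} applied to the subgraph $G'$ induced on the remaining vertices, the
remaining factors sum to the probability measure $\mathcal L^1_{G'}$. The empty family
contributes $\mathcal L_G^1$. Therefore
\[
\|\mathcal L_G^0-\mathcal L_G^1\|\le\prod_V\big(1+\|\Gamma_V^0-\Gamma_V^1\|\big)-1
\le e^S-1,
\]
and the total variation distance is at most $\min\{1,(e^S-1)/2\}\le S$.

For part (b), take $N=\lfloor\kappa\min\{\rho^{-1/3},(\Delta\rho)^{-1/2}\}\rfloor$. For
small $\kappa$, both $NB\le1$ and $8\Delta B\le e^{-5}$ hold. If $N\ge2$, the distance is
at most $Ke^{-N}\le\delta$. If $N<2$, then $\delta>1$ and there is nothing to prove.
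\end{proof}

\subsection{Hierarchical Sampling (Proof of Corollary \ref{cor:hier})}

\begin{proof}
The sampled pairs define a random design that is independent of the data. The degree of a
class is at most $r+X$, where $X$ counts how often it is chosen as a partner. This count is
binomial with mean $r$. For $x=8r+\rho^{-1/3}$ we have $\Pr(X\ge x)\le(er/x)^x\le e^{-x}$.
So, except with probability $nk\exp(-\rho^{-1/3})$, the maximum degree is at most
$\Delta=9r+\rho^{-1/3}$. For this value,
$(\Delta\rho)^{-1/2}\ge\frac15\min\{\rho^{-1/3},(r\rho)^{-1/2}\}$. Apply Theorem
\ref{thm:any}(b) conditionally on the design, and decrease $\kappa$.
\end{proof}

\subsection{Sharpness within the Model (Proof of Proposition \ref{prop:sharp})}

\begin{proof}
For a block with part masses $a_{i1},\dots,a_{ih}$, put $v_i=\sum_ja_{ij}$ and
$w_i=v_i^2-\sum_ja_{ij}^2$. By \eqref{eq:inner}, the distances reveal which classes
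conflict. For $s\ge1$ and $t\ge0$, the sum $\sum_iw_i^sv_i^t$ is the probability that
$2s+t$ classes have a connected conflict graph in which $s$ specified disjoint pairs
conflict. It suffices to show that one of these sums, with
$2s+t=O(\Lambda\rho^{-1/3})$, differs between $a$ and $a'$.

Let $B=\rho^{1/3}$ and $D=\lfloor\rho^{-1/3}\rfloor$. With $T_D$ the Chebyshev polynomial,
define the polynomials
\[
Z(v)=\prod_{i:\,v_i>B}\Big(1-\frac v{v_i}\Big),\qquad
\chi(v)=\frac{1-T_D(1-2v/B)}{2v},\qquad
\Psi(v,w)=vZ(v)^2\Big(\frac{w\chi(v)}\rho\Big)^{2J}.
\]
The product runs over blocks of $a$, and has at most $1/B$ factors. For $0\le v\le B$ we
have $0\le Z(v)\le1$ and $v\chi(v)=\sin^2(D\arcsin\sqrt{v/B})\in[0,1]$.

A lopsided block satisfies $w_i\le2\rho v_i/h$, and $Z$ vanishes at every block of $a$ with
$v_i>B$. So the sum of $\Psi$ over the blocks of $a$ is at most $(2/h)^{2J}\le0.1^{2J}$.

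The balanced block of $a'$ has $v=\rho$ and $w=(1-1/h)\rho^2$. Here
$Z(\rho)\ge1-\rho/B^2\ge1/2$. Also $\rho\chi(\rho)\ge1/5$, because
$D\arcsin(\rho^{1/3})\in[1/2,\pi/2]$. Since $\Psi\ge0$ on every block, the sum over the
blocks of $a'$ is at least $(\rho/4)\,0.19^{2J}$. The two sums differ for some
$J=O(\Lambda)$. Every monomial $w^{2J}v^t$ of $\Psi$ has $t\le1+2/B+2JD$, as required.
\end{proof}

\subsection{Failure of Mean Scores (Proof of Theorem \ref{thm:mean})}

We use Markov's polynomial inequality \cite{be}: a polynomial $\varphi$ of degree at most
$D$ satisfies $\max_{[0,1]}|\varphi'|\le2D^2\max_{[0,1]}|\varphi|$.

\begin{proof}
Let $D\ge1$ be an integer with $w:=8\tau_0\rho D^2\le1$, and let $N=8D^2$. Consider arrays
with blocks $a(\tau_1),\dots,a(\tau_N)$, where each $\tau_i\in\{0\}\cup[\tau_0,\infty)$ and
$\sum_i\tau_i\le4N\tau_0$. Their total mass is at most $N\rho(1+4\tau_0/h)\le w$. The
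representation is fragile if some $\tau_i=0$, and it is robust on the simplex
\[
\Sigma=\Big\{\tau:\ \tau_i\ge\tau_0\text{ for }1\le i\le N,\quad
\sum_{i=1}^N\tau_i\le4N\tau_0\Big\}.
\]

Generate each class by first tossing a coin with heads probability $w$. On heads, assign
type $(i,j)$ with probability $a_{ij}/w$. In all other cases assign the background type.
Let $A$ be the event that at most $D$ of the $k$ coins show heads. Conditioning on the
coins shows that $\E[f\mathbf 1_A]$ is a polynomial of degree at most $D$ in $a$. It is
symmetric within each block, because relabeling parts does not change distances. By Lemma
\ref{lem:curve}, it equals a polynomial $\Phi(\tau)$ of degree at most $D$. Moreover,
\begin{equation}\label{eq:trunc}
0\le\E f-\Phi(\tau)\le\Pr(A^c).
\end{equation}

Let $m$ and $M$ be the minimum and maximum of $\Phi$ on $\Sigma$, and let $\tau^*$ be a
minimizer. Some coordinate of $\tau^*$, say the first, is at most $4\tau_0$. Let
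$V=((3N+1)\tau_0,\tau_0,\dots,\tau_0)\in\Sigma$, and define
\[
\tau(t)=\tau^*+t(V-\tau^*),\qquad
t_0=\frac{\tau_1^*}{V_1-\tau_1^*}\le\frac4{3N-3}\le\frac2N.
\]
The first coordinate of $\tau(-t_0)$ is $0$, its other coordinates are at least $\tau_0$,
and its sum is at most $4N\tau_0$. So it defines a fragile representation $g_0$.

The polynomial $\varphi(t)=\Phi(\tau(t))$ maps $[0,1]$ into $[m,M]$, and $\varphi(0)=m$.
Applying Markov's inequality repeatedly to $\varphi-(M+m)/2$ gives
$|\varphi^{(j)}(0)|\le(2D^2)^j(M-m)/2$ for $j\ge1$. Since $2D^2t_0\le1/2$, Taylor's formula
yields
\[
\varphi(-t_0)\le m+(e^{1/2}-1)\frac{M-m}2\le M.
\]
Let $g_1$ correspond to a maximizer of $\Phi$ on $\Sigma$. By \eqref{eq:trunc},
$\E_{g_0}f-\E_{g_1}f\le\Pr(A^c)$.

It remains to choose $D$. Let $\kappa=1/(8e^2\tau_0)$. If $k\le\sqrt{\kappa/\rho}$, take
$D=k$, so that $w\le1$ and $\Pr(A^c)=0$. This includes all $k\le\kappa\rho^{-1/2}$.
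Otherwise take $D=\lfloor\kappa/(k\rho)\rfloor\le\sqrt{\kappa/\rho}$. If $D=0$, the claimed
bound exceeds $1$. If $D\ge1$, then
\[
\Pr(A^c)\le\Big(\frac{ekw}{D+1}\Big)^{D+1}\le(8e\tau_0\kappa)^{D+1}
=e^{-(D+1)}\le e^{-\kappa/(k\rho)}.\qedhere
\]
\end{proof}

\section{Analysis of the Score}\label{app:score}

Set $\eta=\varepsilon/102$. Expectations of functions of $x$ are taken under $\mu$. Define
\[
R=\sup\{\Err(q):\ 0\le q\le1/\rho,\ \E q=1\}.
\]
Since $H\ge0$, the supremum is unchanged if we allow $\E q\le1$.

Let $H_0(c,c',c'')$ be the mean of \eqref{eq:H} given the three classes, so that
$\E_{Q^3}H_0=1-\AUC_Q(g)$. By Hoeffding's inequality,
$\mu^3(|H_1-H_0|>\eta)\le2e^{-2t\eta^2}\le\eta\rho^3$ for a suitable $t=O(\Lambda)$.
Consequently, if $q\le1/\rho$ is a density with class marginal $Q$, then $Q\le P/\rho$ and
$|\Err(q)-(1-\AUC_Q(g))|\le2\eta$. Every $Q\le P/\rho$ arises in this way, so
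\begin{equation}\label{eq:R}
\big|R-(1-\AUC^\rho(g))\big|\le2\eta.
\end{equation}

\subsection{Random Anchors}

Let $L=\lceil1/\eta\rceil$, and choose $s=O(\Lambda)$ with $2e^{-2s\eta^2}\le\eta\rho/(2L)$.
Let $\Theta$ be a grid of $O(1/\rho)$ points in $[-\eta,1]$ that contains both endpoints
and has gaps at most $\eta^2\rho$.

\begin{lemma}\label{lem:anchor}
Draw the anchors independently from $\mu$, and draw $\theta$ uniformly from $\Theta^L$.
With probability at least
$\pi_0:=\frac12(\rho/2)^{2sL}|\Theta|^{-L}=\exp(-O(\Lambda^2))$, the function $\psi$ in
Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:good}
(1-\eta)\rho\le\E\psi\le\rho\qquad\text{and}\qquad\Err(\psi/\rho)\ge R-36\eta.
\end{equation}
\end{lemma}

\begin{proof}
We first draw the anchors from a more favorable distribution. Fix a density
$q^*\le1/\rho$ with $\Err(q^*)\ge R-\eta$. We construct functions $q_l=\psi_l/\rho$ with
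$1-\eta\le\E q_l\le1$, one at a time, and put
\[
q^{(l)}=\frac{q_1+\dots+q_l+(L-l)q^*}L.
\]
In round $l$, draw the $2s$ anchors independently with density $q^{(l-1)}/\E q^{(l-1)}$,
which is at most $2/\rho$. As $\theta_l$ increases from $-\eta$ to $1$, the mass $\E\psi_l$
decreases from $1$ to $0$, and it is $1/\eta$-Lipschitz in $\theta_l$. Choose the smallest
$\theta_l\in\Theta$ for which $\E\psi_l\le\rho$. Then $\E\psi_l\ge(1-\eta)\rho$.

We have $q_l=1/\rho\ge q^*$ where $\widehat W_l\ge\theta_l+\eta$, and $q_l=0$ where
$\widehat W_l\le\theta_l$. Hence $(q_l-q^*)(\widehat W_l-\theta_l)\ge-\eta q^*$ everywhere.
Since $|\theta_l\,\E(q_l-q^*)|\le\eta$, it follows that
$\E[(q_l-q^*)\widehat W_l]\ge-2\eta$.

Let $W_l(x)$ be the mean of $\widehat W_l(x)$ given the earlier rounds. By Hoeffding's
inequality for each $x$, the conditional expectation of $\mu(|\widehat W_l-W_l|>\eta)$ is
at most $2e^{-2s\eta^2}$. So this measure is at most $\eta\rho$, except with probability
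$1/(2L)$. When it is,
\[
\E\big[|q_l-q^*|\,|\widehat W_l-W_l|\big]\le2\eta+\eta,
\qquad\text{and hence}\qquad\E[(q_l-q^*)W_l]\ge-5\eta.
\]
The increment $\xi=(q_l-q^*)/L$ has $\E|\xi|\le2/L$. Expanding the symmetric cubic form
$\Err$ gives
\[
\Err(q^{(l)})-\Err(q^{(l-1)})
\ge3\big(\E q^{(l-1)}\big)^2\,\E[\xi W_l]-\frac{12}{L^2}-\frac8{L^3}
\ge-\frac{35\eta}L.
\]
With probability at least $1/2$ this holds in all rounds. Then \eqref{eq:good} holds,
because $q^{(0)}=q^*$ and $q^{(L)}=\psi/\rho$.

The joint density of these anchors with respect to $\mu^{2sL}$ is at most
$(2/\rho)^{2sL}$. So the anchors for which some $\theta\in\Theta^L$ satisfies
\eqref{eq:good} have $\mu^{2sL}$-measure at least $\frac12(\rho/2)^{2sL}$.
\end{proof}

\subsection{The Normalizing Polynomial}

\begin{lemma}\label{lem:norm}
Let $b,D\ge1$ be integers with $\zeta:=bD^2\rho\in[\eta/2,\eta]$. There is a polynomial
$\nu$ such that
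\[
0\le\nu(m)\le\frac1{\max\{m,\rho\}}\ \text{ on }[0,1],\qquad
\nu(m)\ge\frac{1-4\eta}\rho\ \text{ on }[(1-\eta)\rho,\rho].
\]
Given $O(bD)$ independent $[0,1]$-valued variables with mean $m$, the value $\nu(m)$ has an
unbiased estimator of absolute value at most $be^{O(D)}$.
\end{lemma}

\begin{proof}
Let $M=\lceil2/\eta^3\rceil$, and define the polynomials
\[
v(m)=1-(1-m)^b,\qquad u(v)=\frac{1-T_D(1-2v)}2,\qquad
F(u)=\E\min\Big\{1,\frac{X}{M\zeta}\Big\},
\]
where $X$ is binomial with parameters $M$ and $u$. Each of them maps $[0,1]$ into itself
and vanishes at $0$. So $\nu(m)=F(u(v(m)))/m$ is a polynomial, and it is nonnegative on
$[0,1]$.

Write $v=\sin^2\beta$ with $\beta\in[0,\pi/2]$. Then
$u=\sin^2(D\beta)\le D^2v\le bD^2m=\zeta m/\rho$. Since $F(u)\le\min\{1,u/\zeta\}$, the
upper bound on $\nu$ follows.

Now let $(1-\eta)\rho\le m\le\rho$. Then $v\ge bm(1-bm/2)\ge(1-\eta)bm$, and
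$D^2\beta^2\le\frac{\pi^2}4D^2v\le3\eta$. From $\sin^2y\ge y^2(1-y^2/3)$ and $\beta^2\ge v$
we obtain $(1-3\eta)\zeta\le u\le\zeta$. The variable $X/(M\zeta)$ has mean $u/\zeta\le1$
and standard deviation at most $(M\zeta)^{-1/2}\le\eta$. Hence
$F(u)\ge u/\zeta-\eta\ge1-4\eta$, which gives the lower bound.

For the estimator, factor
\[
\nu(m)=\frac{F(u(v))}v\cdot\sum_{i=0}^{b-1}(1-m)^i.
\]
The absolute values of the coefficients of $F$ sum to at most $3^M$. Those of $u$ sum to at
most $7^D$, by the three-term recurrence for $T_D$. So the first factor is a polynomial in
$v$ of degree less than $MD$, whose coefficients have absolute sum at most $3^M7^{MD}$. A
group of $b$ variables $X_1,\dots,X_b$ gives the unbiased estimate
$1-\prod_j(1-X_j)\in[0,1]$ of $v$. Products over disjoint groups estimate the powers of
$v$. On one further group, $\sum_{i<b}\prod_{j\le i}(1-X_j)\in[0,b]$ estimates the second
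factor. This uses at most $MbD$ variables.
\end{proof}

\subsection{Combining the Estimates (Proof of Theorem \ref{thm:upper})}

\begin{proof}
Suppose for now that $b$ and $D$ are as in Lemma \ref{lem:norm}. For any anchors and
thresholds, the function $\nu(\E\psi)\psi$ takes values in $[0,1/\rho]$ and has mass at
most $1$. Therefore $Y=\Err(\psi)\nu(\E\psi)^3$ lies in $[0,R]$. When \eqref{eq:good}
holds, $Y\ge(1-4\eta)^3\Err(\psi/\rho)\ge R-48\eta$.

Take $J=\lceil\eta^{-1}\log(1/\pi_0)\rceil=O(\Lambda^2)$, so that $\pi_0^{1/J}\ge1-\eta$.
Averaging over anchors and thresholds, Lemma \ref{lem:anchor} gives
\begin{equation}\label{eq:moment}
R-49\eta\le(\E Y^J)^{1/J}\le R.
\end{equation}
Given the anchors and $\theta$, estimate $\Err(\psi)$ by
$H(x,x',x'')\psi(x)\psi(x')\psi(x'')$ on three fresh classes. Multiply this by three
independent estimates of $\nu(\E\psi)$, obtained by applying Lemma \ref{lem:norm} to the
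values of $\psi$ on further fresh classes. The result is unbiased for $Y$. The $J$
estimates in Algorithm \ref{alg} are conditionally independent, so $\E_gf=\E Y^J\ge0$. By
\eqref{eq:R} and \eqref{eq:moment}, the error in the theorem is at most
$51\eta=\varepsilon/2$.

The score uses at most $C_1\Lambda^2bD$ classes, where $C_1$ depends only on $\varepsilon$.
Choose
\[
D=\Big\lceil\frac{C_1\Lambda^2\eta}{k\rho}\Big\rceil,\qquad
b=\Big\lfloor\frac\eta{D^2\rho}\Big\rfloor.
\]
If $k\ge C\Lambda^2\rho^{-1/2}$ with $C$ large, then $D^2\rho\le\eta$. Thus $b\ge1$ and
$bD^2\rho\in[\eta/2,\eta]$. Also $C_1\Lambda^2bD\le C_1\Lambda^2\eta/(D\rho)\le k$, so the
environment contains enough classes. Since $b\le1/\rho$,
\[
|f|\le\big(be^{O(D)}\big)^{3J}\le\exp\Big(O\Big(\Lambda^3+\frac{\Lambda^4}{k\rho}\Big)\Big).
\]

Finally, let $\bar f$ be the average score over $n\ge10(\sup|f|)^2(2/\varepsilon)^{2J}$
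environments. By Chebyshev's inequality, $|\bar f-\E_gf|\le(\varepsilon/2)^J$ with
probability at least $0.9$. Since $|x^{1/J}-y^{1/J}|\le|x-y|^{1/J}$ for $x,y\ge0$, the
estimate $1-\max\{\bar f,0\}^{1/J}$ is then within $\varepsilon$ of $\AUC^\rho(g)$.
\end{proof}

\end{document}
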